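# Inadmissibility of AIC in inference about Brownian motion

Claude

*Autonomous unpublished manuscript*

**Abstract** The drift in the Gaussian white noise model is often estimated by a partial sum of its empirical Fourier series, with the number of terms chosen by AIC. We ask whether another way of choosing the number of terms can be uniformly better. In a finite dimensional linear model this is impossible, by a theorem of Kempthorne. For the full Fourier series we show that it is possible: there is a nonrandomized selection rule whose risk is strictly smaller than that of AIC at every square-integrable drift. The improvement persists on every Sobolev ball, for large $n$, when at most $n$ terms are allowed. At drifts with a finite expansion it has the same order as the risk. In contrast, BIC is admissible among selection rules for every $n\ge245$.

**Keywords** Admissibility · AIC · BIC · Order selection · Brownian motion · White noise

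## 1 Introduction

The criterion of Akaike (1973), known as AIC, has several optimality properties when the true model is infinite dimensional. Shibata (1981) and Li (1987) proved its asymptotic efficiency, and Kneip (1994) and Birgé and Massart (2001) obtained nonasymptotic oracle inequalities. Chakrabarti and Ghosh (2006) studied it in the model

$$dZ(t)=f(t)\,dt+\frac{dB(t)}{\sqrt n},\qquad 0\le t\le1, \tag{1}$$

where $B$ is a standard Brownian motion and $f\in L_2[0,1]$. They showed that AIC followed by least squares attains the minimax rate over Sobolev balls, and gave a counterexample for BIC. Such results compare AIC with an oracle or a minimax bound, up to a constant or a remainder. They leave open whether some other choice of the number of terms, followed by the same least squares estimates, is better than AIC at every $f$.

The earlier work on admissibility suggests a negative answer. Stone (1981) proved admissibility of a penalized selection rule for finitely many normal linear models, and Stone (1982) gave a local asymptotic result. The closest work to ours is Kempthorne (1984). He proved that in a finite dimensional normal linear model, under squared prediction error, *every* variable selection rule is admissible for choosing among least squares fits.

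Uniform improvements are known when one leaves the class of least squares fits. Sclove et al. (1972) use shrinkage, and Chen et al. (2023) use stacking. Matsuda (2024) proves inadmissibility of corrected AIC in another sense, as an estimator of a discrepancy. Within the class of selection rules, consistent criteria improve on AIC at finite dimensional parameters, but pay heavily elsewhere (Yang 2005; Leeb and Pötscher 2008).

We show that Kempthorne's theorem fails in model (1), and that it fails for AIC itself. The size of the penalty matters. A penalty of $\lambda$ per term is inadmissible among selection rules if $1<\lambda<3.512\ldots$, and admissible if $\lambda\ge5.5$. Admissibility therefore ranks AIC and BIC in the opposite order to the minimax rate. To our knowledge both conclusions are new.

The improving rule divides the coefficients into blocks and moves the choice of AIC within its block. By Kempthorne's theorem, a change in one block that gains at some parameters must lose at others. We arrange that the loss in each block is more than repaid by the gain in the next. This is possible because there is no last block.

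Section 2 states the theorems, Sect. 3 proves them, and Sect. 4 discusses their limits.

## 2 Preliminaries, notations and theorems

Taking coefficients in an orthonormal basis turns Eq. (1) into

$$y_i=\theta_i+\frac{\epsilon_i}{\sqrt n},\qquad i=1,2,\ldots, \tag{2}$$

with independent $N(0,1)$ errors and $\theta\in l_2$. The loss from keeping $m$ terms is

$$L_n(m)=\sum_{i\le m}(y_i-\theta_i)^2+\sum_{i>m}\theta_i^2. \tag{3}$$

Fix a smallest permitted order $k\ge0$. A *selection rule* $\delta$ is a measurable function of the data, possibly randomized, with values in $\{k,k+1,\ldots\}$. Its risk is $R_n(\theta,\delta)=E_\theta L_n(\delta)$. It is *admissible* if no selection rule has risk at most as large at every $\theta\in l_2$ and smaller at some $\theta$.

For $\lambda>1$ define

$$\hat m_\lambda=\operatorname*{argmax}_{m\ge k}\ \sum_{i\le m}(ny_i^2-\lambda). \tag{4}$$

The sums tend to $-\infty$ almost surely, so the maximizer exists, and it is almost surely unique. AIC corresponds to $\lambda=2$ and BIC to $\lambda=\log n$.

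The rule $m^{\rm AIC}$ of Chakrabarti and Ghosh (2006) is Eq. (4) with $\lambda=2$ and the search restricted to $1\le m\le n$. Their parameter sets are the Sobolev balls $E_q(B)=\{\theta:\sum i^{2q}\theta_i^2\le B\}$, which are compact in $l_2$.

Let $\lambda^*=3.512\ldots$ be the root greater than one of $\lambda-1=2\log\lambda$.

**Theorem 2.1** *Let $1<\lambda<\lambda^*$. There are a constant $c>0$ and an integer $M$, depending only on $\lambda$, with the following property. For every $n$ and $k$ there is a nonrandomized selection rule $\tilde m$, with $|\tilde m-\hat m_\lambda|\le M$, such that for all $\theta\in l_2$,*

$$R_n(\theta,\tilde m)\le R_n(\theta,\hat m_\lambda)-\frac cn\,E_\theta\exp\Big(-\frac n2\sum_{i>\hat m_\lambda}\theta_i^2\Big). \tag{5}$$

*In particular, AIC is inadmissible.*

**Theorem 2.2** *Take $\lambda=2$ and $k=1$, with $c$ and $\tilde m$ as constructed for Theorem 2.1, and put $\tilde m_n=\min(\tilde m,n)$. Let $\Theta\subset l_2$ be compact. For all sufficiently large $n$ and all $\theta\in\Theta$,*

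$$R_n(\theta,\tilde m_n)\le R_n(\theta,m^{\rm AIC})-\frac c{2n}\,E_\theta\exp\Big(-\frac n2\sum_{i>m^{\rm AIC}}\theta_i^2\Big). \tag{6}$$

*For every $\theta$ with finitely many nonzero coordinates,*

$$\limsup_{n\to\infty}\frac{R_n(\theta,\tilde m_n)}{R_n(\theta,m^{\rm AIC})}<1.$$

**Theorem 2.3** *If $\lambda\ge5.5$, then $\hat m_\lambda$ is admissible for every $n$ and $k$. In particular, BIC is admissible for $n\ge245$.*

**Remark** The rule $\tilde m_n$ does not depend on $\Theta$. It improves on $m^{\rm AIC}$ over $E_q(B)$ without knowledge of $q$ or $B$.

## 3 Proofs

Put $X_i=\sqrt n\,y_i$, $\mu=\sqrt n\,\theta$ and $R(\mu,\delta)=nR_n(\theta,\delta)$, and write $\hat m=\hat m_\lambda$. Then

$$nL_n(m)=\|\mu\|^2-\Delta_m(\mu,X),\qquad \Delta_m(\mu,x)=\sum_{i\le m}(2\mu_ix_i-x_i^2). \tag{7}$$

Let $S_m(x)=\sum_{i\le m}(x_i^2-\lambda)$, $S_m=S_m(X)$ and $t_j=\sum_{i>j}\mu_i^2$. As in Woodroofe (1982), we regard $\hat m$ as the time at which a random walk is largest. We write $\phi_v$ for the $N(0,vI)$ density in any dimension, and $\phi=\phi_1$.

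Chernoff's bound with exponent $(1-1/\lambda)/2$ gives, for $i<j$,

$$P_\mu(S_j\ge S_i)\le\gamma^{\,j-i}e^{(\lambda-1)t_i/2},\qquad \gamma=(\lambda e^{1-\lambda})^{1/2}<1. \tag{8}$$

By Cauchy–Schwarz, $R(\mu,\hat m)\le\|\mu\|^2+\sum_j(j+1)P_\mu(\hat m=j)^{1/2}$. So Eq. (8), with $i=k$, shows that this risk is bounded on bounded subsets of $l_2$.

***Proof of Theorem 2.1.*** Let $a_j=P_\mu(S_j=\max_{k\le m\le j}S_m)$. Since $a_j\ge P_\mu(\hat m=j)$, it suffices to prove

$$R(\mu,\hat m)-R(\mu,\tilde m)\ge c\,g(\mu),\qquad g(\mu)=\sum_{j\ge k}a_je^{-t_j/2}. \tag{9}$$

By Eq. (8), $\sum a_j<\infty$. The first $k$ coordinates contribute equally to all losses, so we discard them and assume $k=0$.

Call a function or set *even* if it depends only on the absolute values of the coordinates. Define the even sets

$$A_j=\Big\{x\in\mathbb R^j:S_j(x)=\max_{0\le m\le j}S_m(x)\Big\}.$$

They satisfy $A_i\times A_j\subset A_{i+j}$. A normal variable of variance one and arbitrary mean falls in $A_1$ with probability at least $p_0=P(\chi_1^2\ge\lambda)$.

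The proof has three steps. The first gives a lower bound for the excess Bayes risk within a block. The second converts this bound into rules for a block, and the third joins these rules together.

**Step 1.** Consider a block of length $M\ge2$, so that for now $\mu,x\in\mathbb R^M$ and $X\sim N(\mu,I)$. Let $h_0(x)$ be the smallest maximizer of $S_m(x)$ over $0\le m\le M$. Put

$$U=\Big\{x:\ \max_mS_m(x)>S_M(x)+\sqrt M,\ \ \max_ix_i^2<2\lambda M\Big\}.$$

This set is open, bounded and even.

A *block rule* is an even measurable map $h:\mathbb R^M\to\{0,\ldots,M\}$ that equals $h_0$ outside $U$. By Eq. (7), its gain in risk over $h_0$ is

$$\Gamma_h(\mu)=\int_U\{\Delta_{h(x)}(\mu,x)-\Delta_{h_0(x)}(\mu,x)\}\,\phi(x-\mu)\,dx. \tag{10}$$

For a finite positive measure $\nu$ on $\mathbb R^M$ define

$$\Phi(x)=\int\prod_{i=1}^Me^{-\mu_i^2/2}\cosh(\mu_ix_i)\,d\nu(\mu),\qquad V_m(x)=\sum_{i\le m}\{2x_i\partial_i\Phi(x)-x_i^2\Phi(x)\}.$$

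The function $\Phi$ is real analytic, even, and nondecreasing in each $|x_i|$. Averaging Eq. (10) over the signs of the $x_i$ shows that

$$G(\nu):=\max_h\int\Gamma_h\,d\nu=\int_U\Big\{\max_mV_m(x)-V_{h_0(x)}(x)\Big\}\phi(x)\,dx. \tag{11}$$

Finally, put $p(\mu)=P_\mu(X\in A_M)\ge p_0^M$ and

$$H(\nu)=\int p\,d\nu=\int_{A_M}\Phi(x)\phi(x)\,dx.$$

We will show that if $G(\nu)$ is small, then $H(\nu)$ is exponentially larger than the value of $\Phi$ at a typical noise vector. We begin with a uniqueness argument of the kind used in Carlson's theorem.

**Lemma 3.1** *Let $1<\lambda<4$ and $\beta,T>0$. There is an integer $\ell$ with the following property. Suppose $F$ is entire, has nonnegative Taylor coefficients at zero, and satisfies $F(0)>0$ and $4F'(j\lambda)=F(j\lambda)$ for $j=1,\ldots,\ell$. Then*

$$F(t)\ge F(0)\exp\{\min(t,T)/4-\beta\}\qquad\text{for all }t\ge0.$$

*Proof* Suppose there is a counterexample $F_\ell$ for every $\ell$, normalized by $F_\ell(\lambda)=1$. By monotonicity, the inequality fails at some point of $[0,T]$.

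Since the coefficients are nonnegative, $tF_\ell'(t)/F_\ell(t)$ is nondecreasing for $t>0$. Comparing with the next multiple of $\lambda$, we see that it is at most $(t+\lambda)/4$ on $[\lambda,\ell\lambda]$. Integration gives

$$|F_\ell(z)|\le F_\ell(|z|)\le(1+|z|)e^{|z|/4},\qquad |z|\le\ell\lambda.$$

By Montel's theorem, a subsequence converges locally uniformly to an entire function $F$ with the same bound and $F(\lambda)=1$.

The function $4F'-F$ is $O((1+|z|)e^{|z|/4})$ and vanishes at every positive multiple of $\lambda$. If it were not identically zero, Jensen's formula would give

$$\frac r\lambda+O(\log r)=\sum_{j\le r/\lambda}\log\frac r{j\lambda}\le\frac r4+O(\log r),$$

which contradicts $\lambda<4$. Hence $F(t)=e^{(t-\lambda)/4}$. Uniform convergence on $[0,T]$ now contradicts the choice of the $F_\ell$. □

**Lemma 3.2** *There are $\beta>0$ and compact even sets $C_M\subset\mathbb R^M$, with $P_0(C_M)\to1$, such that for all large $M$,*

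$$G(\nu)=0\quad\text{implies}\quad H(\nu)\ge2e^{\beta M}\Phi(z)\ \text{ for all }z\in C_M.$$

*Proof* Choose $v\in(\lambda,\lambda^*)$. Then choose $\beta>0$ with $24\beta\le1-v+2\log v$ and $1+4\beta<\lambda$. If $Y\sim N(0,v)$, then

$$E\Big\{\frac{Y^2}4-\log\frac{\phi_v(Y)}{\phi(Y)}\Big\}=\frac14+\frac{1-v+2\log v}4\ge\frac14+6\beta.$$

So for some $T$, the function $\psi(x)=\min(x^2,T)/4-\beta$ satisfies

$$E\{\psi(Y)-\log(\phi_v/\phi)(Y)\}\ge1/4+4\beta.$$

Under independent $N(0,v)$ coordinates the walk $S_m$ has positive drift. By time reversal, the probability of $A_j$ is at least the probability that the walk is never negative, and this is positive. A change of measure and the law of large numbers therefore give, for all large $j$,

$$\int_{A_j}\exp\Big\{\sum_{i\le j}\psi(x_i)\Big\}\phi(x)\,dx\ge e^{(1/4+3\beta)j}. \tag{12}$$

Take $\ell$ from Lemma 3.1 for these $\beta$ and $T$. Let $C_M$ consist of those $z$ for which $\|z\|^2\le(1+4\beta)M$, $\max_i|z_i|\le\log M$, and $S_m(z)$ has a maximizer $m\le\sqrt M$. Under $P_0$ the walk has negative drift, and each of the three conditions holds with probability tending to one.

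Now suppose $\nu\ne0$ and $G(\nu)=0$. We first show that

$$V_j(x)=\max_mV_m(x)\quad\text{whenever }x\in U\text{ and }S_j(x)=\max_mS_m(x). \tag{13}$$

If $j$ is the only maximizer, this follows from Eq. (11) and continuity. Otherwise multiply $x_j$ by $1+\varepsilon$ (if $j\ge1$), and multiply all later coordinates by $1-\varepsilon$. This makes $j$ the only maximizer, and we let $\varepsilon\downarrow0$.

Next let $0\le a<b\le M-\sqrt M$. Consider a point with $x_i^2=2\lambda$ for $i\le a$, with $x_b^2=\lambda(b-a)$, and with all other coordinates zero. It lies in $U$, and its maximizers are exactly $a$ and $b$. By Eq. (13), $V_b-V_a$ vanishes near this point on the cylinder

$$\sum_{a<i\le b}x_i^2=\lambda(b-a).$$

If $b-a\ge2$, the cylinder is a connected real analytic manifold. If $b-a=1$, it consists of two hyperplanes exchanged by a change of sign. In either case analyticity and evenness show that $V_b-V_a$ vanishes on the whole cylinder.

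Fix arbitrary $x_1,\ldots,x_a$, and put $F(t)=\Phi(x_1,\ldots,x_a,\sqrt t,0,\ldots,0)$. This function is entire, has nonnegative Taylor coefficients, and has $F(0)>0$. When $t=\lambda(b-a)$, the argument of $\Phi$ lies on the cylinder, and there $V_b-V_a=t\{4F'(t)-F(t)\}$.

Set $M'=M-\ell-\lceil\sqrt M\rceil$. For $a<M'$ we may take $b=a+1,\ldots,a+\ell$, and Lemma 3.1 yields

$$\Phi(x_1,\ldots,x_a,x_{a+1},0,\ldots,0)\ge e^{\psi(x_{a+1})}\,\Phi(x_1,\ldots,x_a,0,\ldots,0). \tag{14}$$

Now take $z\in C_M$ with a maximizer $j\le\sqrt M$. Write $z'=(z_1,\ldots,z_j,0,\ldots,0)$ and $z''=z-z'$. At the points $z'+tz''$, $0\le t\le1$, the index $j$ remains a maximizer, $S_j\ge0$, and $S_M\le(1+4\beta-\lambda)M$. These points thus lie in $U$ when $M$ is large. By Eq. (13) they satisfy $V_M\le V_j$, that is,

$$\frac d{dt}\log\Phi(z'+tz'')\le\frac t2\|z''\|^2.$$

Consequently

$$\Phi(z)\le e^{(1/4+\beta)M}\Phi(z'). \tag{15}$$

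To bound $H(\nu)$ from below, restrict its integral to those $x$ for which

$$|x_i|\ge\log M\ \ (i\le j),\qquad (x_{j+1},\ldots,x_{M'})\in A_{M'-j},\qquad x_i^2\ge\lambda\ \ (i>M').$$

For large $M$ these points belong to $A_M$. Monotonicity of $\Phi$ and repeated use of Eq. (14) give

$$\Phi(x)\ge\Phi(z_1,\ldots,z_j,x_{j+1},\ldots,x_{M'},0,\ldots,0)\ge\Phi(z')\exp\Big\{\sum_{j<i\le M'}\psi(x_i)\Big\}.$$

By Eq. (12),

$$H(\nu)\ge\Phi(z')\,P(\chi_1^2\ge\log^2M)^{\sqrt M}\,p_0^{M-M'}e^{(1/4+3\beta)(M'-j)}\ge\Phi(z')\,e^{(1/4+3\beta)M-o(M)}.$$

The $o(M)$ term does not depend on $\nu$ or $z$. Comparison with Eq. (15) proves the lemma. □

**Lemma 3.3** *For each large $M$ there is $\eta>0$ such that, for all finite positive $\nu$ and all $z\in C_M$,*

$$G(\nu)\ge\eta\{\Phi(z)-e^{-\beta M}H(\nu)\}.$$

*Proof* Otherwise there are $\nu_r$ and $z_r\in C_M$ violating the inequality with $\eta=1/r$. Normalize so that $\Phi_r(z_r)=1$. Since $G\ge0$, we have $G(\nu_r)<1/r$ and $H(\nu_r)<e^{\beta M}$. Since $p\ge p_0^M$, the masses of the $\nu_r$ are bounded. Along a subsequence, $\nu_r\to\nu$ vaguely and $z_r\to z\in C_M$.

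The integrand defining $\Phi$, and its first derivatives in $x$, tend to zero as $\|\mu\|\to\infty$, uniformly for bounded $x$. Hence $\Phi_r$ and its first derivatives converge locally uniformly to those of $\Phi$. It follows that $\Phi(z)=1$ and $G(\nu)=0$. Also $H(\nu)\le e^{\beta M}$, because $p$ is continuous and nonnegative. This contradicts Lemma 3.2. □

**Step 2.** We now let the block rule depend on the infinite sequence $w$ of observations that follow the block. Let $I(w)$ be the indicator of $\sup_{m\ge0}S_m(w)\le\sqrt M$.

Put $\kappa(t)=-\log P(\chi_1^2\ge\max(t^2,\lambda))$, which is $O(1+t^2)$. For every $z\in\mathbb R^M$, integration over $\{x:x_i^2\ge\max(z_i^2,\lambda)\text{ for all }i\}\subset A_M$ gives the crude bound

$$H(\nu)\ge\Phi(z)\exp\Big\{-\sum_i\kappa(z_i)\Big\}.$$

Define an even function of the concatenated sequence $(z,w)$ by

$$\xi(z,w)=\begin{cases}e^{-\beta M}&\text{if }z\in C_M\text{ and }I(w)=1,\\ \exp\{\sum_{i\le M}\kappa(z_i)\}&\text{otherwise.}\end{cases}$$

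Lemma 3.3 and the crude bound together give, for all $z$, $w$ and $\nu$,

$$I(w)G(\nu)\ge\eta\{\Phi(z)-\xi(z,w)H(\nu)\}. \tag{16}$$

Under $P_0$, the second case in the definition of $\xi$ has probability $\varepsilon_M\to0$. By Cauchy–Schwarz,

$$E_0\log\xi\le-\beta M(1-\varepsilon_M)+M\{\varepsilon_ME_0\kappa(X_1)^2\}^{1/2}.$$

Fix $M$ so large that Lemma 3.3 applies and $E_0\log(2\xi)<0$. This also fixes $\eta$.

Let $\sigma$ be the shift that deletes the first $M$ terms of a sequence, and define

$$Q(w)=\Big\{1+\sum_{r\ge1}\ \prod_{s=0}^{r-1}2\xi(\sigma^sw)\Big\}^{-1},$$

with $1/\infty=0$. The function $Q$ is even and takes values in $[0,1]$. By the ergodic theorem the series converges $P_0$-almost surely, so $E_0Q>0$. The identity $1/Q(z,w)=1+2\xi(z,w)/Q(w)$ implies

$$\xi(z,w)Q(z,w)\le\tfrac12Q(w)\qquad\text{for all }z,w. \tag{17}$$

**Lemma 3.4** *There are block rules $h_w$, jointly measurable in $w$ and $x$, such that $h_w=h_0$ when $I(w)=0$, and for all $w$ and all $\mu\in\mathbb R^M$,*

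$$\Gamma_{h_w}(\mu)\ge\eta\Big\{E_\mu Q(X,w)-\frac34p(\mu)Q(w)\Big\}. \tag{18}$$

*Proof* Put $T_w(\mu)=\eta\{E_\mu Q(X,w)-\frac12p(\mu)Q(w)\}$. Multiply Eq. (16) by $Q(z,w)\phi(z)$ and integrate over $z$. Using $Q\le1$, the evenness of $Q$, and Eq. (17), we obtain

$$I(w)G(\nu)\ge\int T_w\,d\nu\qquad\text{for all }\nu. \tag{19}$$

If $I(w)=0$, this gives $T_w\le0$. If $Q(w)=0$, then $T_w=0$ by Eq. (17). In both cases $h_0$ satisfies Eq. (18). So assume $I(w)=1$ and $Q(w)>0$.

Since $U$ is bounded, the functions in Eq. (10) are uniformly bounded, are equicontinuous, and vanish uniformly at infinity. Their closure $\mathcal K$ in the supremum norm is therefore compact.

The set $\mathcal K$ is also convex. Given block rules $h,h'$ and $0<t<1$, use $h$ where the fractional part of $j|x_1|$ is less than $t$, and use $h'$ elsewhere. As $j\to\infty$, the gain of this block rule converges to $t\Gamma_h+(1-t)\Gamma_{h'}$ pointwise, and hence uniformly by compactness.

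We now use a separation argument, as in Stein (1955). Let $\mathcal F\subset\mathbb R^M$ be finite. Suppose no $\Gamma\in\mathcal K$ satisfies $\Gamma\ge T_w$ on $\mathcal F$. Separating a compact convex set from a translated orthant in $\mathbb R^{\mathcal F}$ then gives a positive measure $\nu$ on $\mathcal F$ with $G(\nu)<\int T_w\,d\nu$. This contradicts Eq. (19). By the finite intersection property, some $\Gamma\in\mathcal K$ satisfies $\Gamma\ge T_w$ on all of $\mathbb R^M$.

Fix block rules $h_0,h_1,h_2,\ldots$ whose gains are dense in $\mathcal K$. One of these gains is within $\eta p_0^MQ(w)/4$ of $\Gamma$, and the corresponding rule satisfies Eq. (18). For every $w$, let $h_w$ be the first rule in the list that satisfies Eq. (18) for all $\mu$. Both sides of Eq. (18) are continuous in $\mu$, so only rational $\mu$ need be checked. The choice is therefore measurable. □

**Step 3.** Return to $\mu\in l_2$ and the infinite sequence $X$. For $r\ge0$, let $X^{(r)}$ and $\mu^{(r)}$ be the blocks with indices $rM+1,\ldots,(r+1)M$. Define

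$$\mathcal E_r=\Big\{S_{rM}=\max_{m\le rM}S_m,\quad X^{(r)}\in U,\quad I(\sigma^{r+1}X)=1\Big\}.$$

On $\mathcal E_r$ the walk ends the block more than $\sqrt M$ below its maximum, and afterwards never exceeds its value at the end of the block by more than $\sqrt M$. Outside the null set of ties, we thus have $\hat m=rM+h_0(X^{(r)})<(r+1)M$ on $\mathcal E_r$. In particular, these events are disjoint.

Define

$$\tilde m=rM+h_{\sigma^{r+1}X}(X^{(r)})\quad\text{on }\mathcal E_r,$$

and $\tilde m=\hat m$ elsewhere. Then $|\tilde m-\hat m|\le M$.

The difference of the two losses on $\mathcal E_r$ involves only block $r$. The observations before, within and after this block are independent. Hence

$$R(\mu,\hat m)-R(\mu,\tilde m)=\sum_{r\ge0}a_{rM}\,E_\mu\Gamma_{h_{\sigma^{r+1}X}}(\mu^{(r)}).$$

The interchange of sum and expectation is valid because the absolute loss difference on $\mathcal E_r$ has integral at most $a_{rM}(M+\|\mu\|^2)$.

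Put $u_r=a_{rM}E_\mu Q(\sigma^rX)$, so that $\sum u_r<\infty$. Since $a_{(r+1)M}\ge a_{rM}\,p(\mu^{(r)})$, Lemma 3.4 gives

$$R(\mu,\hat m)-R(\mu,\tilde m)\ge\eta\sum_{r\ge0}\Big(u_r-\frac34u_{r+1}\Big)\ge\frac\eta4\sum_{r\ge0}u_r.$$

By the Cameron–Martin formula and the symmetry $Q(-w)=Q(w)$,

$$E_\mu Q(\sigma^rX)=e^{-t_{rM}/2}\,E_0\Big\{Q(X)\cosh\Big(\sum_i\mu_{rM+i}X_i\Big)\Big\}\ge e^{-t_{rM}/2}E_0Q.$$

Finally, if $j\ge0$ and $r=\lceil j/M\rceil$, then $a_{rM}\ge p_0^Ma_j$ and $t_{rM}\le t_j$. So Eq. (9) holds with $c=\eta p_0^ME_0Q/(4M)$. This proves Theorem 2.1. □

***Proof of Theorem 2.2.*** Let $i=\lceil\sqrt n\rceil$. Compactness of $\Theta$ gives $\|\mu\|^2=O(n)$ and $t_i=o(n)$, uniformly over $\Theta$. Hence, uniformly,

$$g(\mu)\ge p_0^{\,i}e^{-t_i/2}=e^{-o(n)}.$$

If $\hat m\le n-M$, then $m^{\rm AIC}=\hat m$ and $\tilde m_n=\tilde m$. If $\hat m=j>n-M$, then all four orders are at most $j+M$. By Cauchy–Schwarz and Eq. (8), both $|R(\mu,m^{\rm AIC})-R(\mu,\hat m)|$ and $|R(\mu,\tilde m_n)-R(\mu,\tilde m)|$ are therefore at most

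$$\sum_{j>n-M}(\|\mu\|^2+j+M+1)\,\gamma^{(j-i)/2}e^{t_i/4}\le\gamma^{n/2}e^{o(n)}.$$

For large $n$ this is at most $c\,g(\mu)/4$ throughout $\Theta$. By Eq. (9),

$$R(\mu,m^{\rm AIC})-R(\mu,\tilde m_n)\ge c\,g(\mu)/2.$$

Since $a_j\ge P_\mu(m^{\rm AIC}=j)$, Eq. (6) follows.

Now fix $\theta$ with last nonzero coordinate $d$, taking $d=1$ if $\theta=0$. If $d>1$, the event $m^{\rm AIC}<d$ implies $X_d^2\le2d$, so its probability is exponentially small in $n$. If $d=1$, the event is empty. Thus the expectation in Eq. (6) tends to one, and the omitted coordinates contribute $o(1)$ to $nR_n(\theta,m^{\rm AIC})$. The retained coordinates contribute $O(1)$, by Cauchy–Schwarz and Eq. (8) with $t_d=0$. The last assertion now follows from Eq. (6) with $\Theta=\{\theta\}$. □

***Proof of Theorem 2.3.*** We follow the method of Blyth (1951), using priors under which the excess Bayes risk tends to zero. These priors move away from any fixed parameter as their dimension grows, and we use analytic continuation to compensate. We first need continuity of risks.

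**Lemma 3.5** *If the risk of a selection rule is bounded on bounded subsets of $l_2$, then it is continuous on $l_2$.*

*Proof* Write $R(\cdot)$ for the risk and $\hat\mu$ for the estimate. Fix $\mu$, and put $Y=\|\hat\mu-\mu\|^2$. For a unit vector $u$, let $W=\sum u_i(X_i-\mu_i)$. Then $E_{\mu+tu}Y=E_\mu(Ye^{tW-t^2/2})$.

Since $E_{\mu\pm u}Y\le2R(\mu\pm u)+2$, the quantity $E_\mu(Y\cosh W)$ is bounded uniformly in $u$. For $|t|\le1/2$ we have $|e^{tW-t^2/2}-1|\le C|t|\cosh W$. So $E_{\mu+tu}Y\to R(\mu)$ as $t\to0$, uniformly in $u$. The triangle inequality gives $|R(\mu+tu)^{1/2}-(E_{\mu+tu}Y)^{1/2}|\le|t|$, which completes the proof. □

Suppose $D(\mu)=R(\mu,\hat m)-R(\mu,\delta)\ge0$ for all $\mu\in l_2$. By Lemma 3.5, it suffices to show that $D(\mu^0)=0$ for every finitely supported $\mu^0$. Fix such a point, and take $K\ge k$ beyond its support. Regard $\mathbb R^K$ as a subspace of $l_2$. The constants $C$ below do not depend on $K$.

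For $\mu\in\mathbb R^K$, replacing $\delta$ by $\min(\delta,K)$ cannot increase the loss. Therefore

$$D_K(\mu):=R(\mu,\hat m)-R(\mu,\min(\delta,K))\ge D(\mu)\ge0.$$

Condition on the first $K$ observations. The law of the others does not depend on $\mu\in\mathbb R^K$, so Eq. (7) gives

$$D_K(\mu)=\int_{\mathbb R^K}\Big\{\sum_{i\le K}b_i(x)(x_i^2-2\mu_ix_i)+J(x)\Big\}\phi(x-\mu)\,dx. \tag{20}$$

Here $b_i(x)=P(\hat m\ge i\mid x)-P(\delta\ge i\mid x)$ lies in $[-1,1]$, and $J(x)=E(\sum_{K<i\le\hat m}X_i^2\mid x)$.

Put

$$s=\frac14-\frac1{2\lambda},\qquad \rho=(1-4s)^{-1/2}e^{-s\lambda}=(\lambda/2)^{1/2}e^{1/2-\lambda/4}<1.$$

The event $\hat m=K+j$ implies $S_{K+j}\ge\max_{k\le m\le K}S_m$. Bounding its indicator by an exponential gives

$$0\le J(x)\le C_1\exp\Big\{s\Big(S_K(x)-\max_{k\le m\le K}S_m(x)\Big)\Big\}, \tag{21}$$

where

$$C_1=\sum_{j\ge1}E\{\chi_j^2e^{s(\chi_j^2-\lambda j)}\}=\sum_{j\ge1}j(1-2s)^{-j/2-1}e^{-s\lambda j}<\infty.$$

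Under the prior $N(0,I_K)$, the observations have law $N(0,2I_K)$ and the posterior mean is $x/2$. The sum over $i$ in Eq. (20) then has posterior mean zero. Bounding the maximum in Eq. (21) from below by $S_k(x)$, we find

$$\int D_K(\mu)\phi(\mu)\,d\mu=\int J(x)\phi_2(x)\,dx\le C\rho^K. \tag{22}$$

For complex $\tau$ with positive real part, define

$$d_K(\tau)=\int D_K(\mu)\,\phi_\tau(\mu-\mu^0)\,d\mu,$$

using the principal branch in the formula for $\phi_\tau$. This function is analytic, since $D_K$ has polynomial growth. For real $\tau>0$, Eq. (20) and the formula for a normal posterior mean give

$$d_K(\tau)=\int\Big\{\sum_{i\le K}b_i(x)\Big(x_i^2-2x_i\frac{\mu_i^0+\tau x_i}{1+\tau}\Big)+J(x)\Big\}\phi_{1+\tau}(x-\mu^0)\,dx.$$

The right side extends $d_K$ analytically to $\operatorname{Re}\tau>-1$, with $d_K(0)=D_K(\mu^0)$.

We need two bounds on $d_K$. For $\tau$ in a fixed compact subset of this half-plane, the expression in braces has modulus at most $C(1+\|x-\mu^0\|^2)$. Integrating it against $|\phi_{1+\tau}|$ gives

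$$|d_K(\tau)|\le CK\Big(\frac{|1+\tau|}{\operatorname{Re}(1+\tau)}\Big)^{K/2}. \tag{23}$$

If $a=\operatorname{Re}(1/\tau)>1$, completing the square gives

$$|\phi_\tau(\mu-\mu^0)|\le|\tau|^{-K/2}\exp\Big\{\frac{a\|\mu^0\|^2}{2(a-1)}\Big\}\phi(\mu).$$

Since $D_K\ge0$, Eq. (22) then gives

$$|d_K(\tau)|\le C_\tau|\tau|^{-K/2}\rho^K. \tag{24}$$

Consider the function

$$f_K(\zeta)=(1-\zeta^2)^{-K/2}\,d_K\Big(\frac{2\zeta}{1-\zeta}\Big),$$

which is analytic on the unit disc and has $f_K(0)=D_K(\mu^0)$. For $\tau=2\zeta/(1-\zeta)$, the ratio in Eq. (23) equals $|1-\zeta^2|/(1-|\zeta|^2)$. Hence, uniformly on the circle $\zeta=e^{i\omega}/4$,

$$\frac1K\log|f_K(\zeta)|\le\frac12\log\frac{16}{15}+o(1)\le0.0323+o(1).$$

On this circle $\operatorname{Re}(1/\tau)=2\cos\omega-1/2$. So Eq. (24) applies on the arc $\cos\omega>3/4$, whose relative length is $\pi^{-1}\arccos(3/4)>0.23$. On that arc,

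$$|(1-\zeta^2)\tau|^2=|2\zeta(1+\zeta)|^2\ge23/64.$$

The number $\rho$ decreases with $\lambda>2$, and $\log\rho<-0.369$ at $\lambda=5.5$. Also $\frac14\log(64/23)<0.256$. Thus, at each point of the arc,

$$\limsup_{K\to\infty}\frac1K\log|f_K(\zeta)|\le\log\rho+\frac14\log\frac{64}{23}<-0.113.$$

Subharmonicity of $\log|f_K|$ and Fatou's lemma now give

$$\limsup_{K\to\infty}\frac1K\log D_K(\mu^0)\le-0.23\times0.113+0.77\times0.0323<0.$$

So $0\le D(\mu^0)\le D_K(\mu^0)\to0$, and $\hat m_\lambda$ is admissible. The statement about BIC follows because $\log245>5.5$. □

## 4 Discussion

*The role of infinite dimension.* Under a standard normal prior on finitely many coordinates $\mu_i$, each of their terms in $\Delta_m$ has posterior mean zero. All rules for choosing among these coordinates then have the same Bayes risk, which explains Kempthorne's theorem in our setting. The corresponding prior on all coordinates makes the drift itself a white noise, and gives probability zero to $l_2$.

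The same observation shows that Theorem 2.2 needs some restriction on the parameter set. Suppose a rule is nowhere worse than $m^{\rm AIC}$ on all of $l_2$. Truncate it at $n$ and integrate against the standard normal prior on $(\mu_1,\ldots,\mu_n)$. By continuity, its risk must equal that of $m^{\rm AIC}$ on the span of the first $n$ basis functions.

*The size of the gain.* The expectation in Eq. (5) cannot be replaced by a positive constant for AIC. For $\lambda=2$, Eq. (21) holds with $s=1/4$, and the equality in Eq. (22) remains valid. Under $N(0,2)$ observations the walk has mean zero, so $\max_{k\le m\le K}S_m-S_K\to\infty$ in probability. The integral in Eq. (22) therefore tends to zero. Hence the gain of any rule that dominates AIC has infimum zero over $l_2$.

On a Sobolev ball one might instead try to improve $m^{\rm AIC}$ by lowering its upper truncation point. If that point tends to infinity, Eq. (8) shows that the gain at $\theta=0$ is $o(1/n)$. Theorem 2.2 gives a gain of order $1/n$ there. At a fixed drift with infinitely many nonzero coefficients, the guaranteed gain is of smaller order than the risk, in agreement with the asymptotic efficiency of AIC.

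*What remains open.* The block rules come from compactness and separation arguments. We have no explicit formula for them and no numerical value for $c$, which may be very small. Thus $\tilde m$ establishes inadmissibility but is not offered as a practical replacement for AIC. We also do not know whether $\hat m_\lambda$ is admissible for $\lambda^*\le\lambda<5.5$, and we do not claim that either endpoint is sharp.
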